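# The Limit of Error Compensation: Bit Complexity of Shared-Model Optimization on Quadratics with Flat Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization lowers the communication cost of data-parallel training, and error compensation repairs part of the damage it causes. In this paper, we determine how complete the repair can be on convex quadratics whose minimizer lies in a well-conditioned eigenspace, while the other eigenvalues may be arbitrarily small. Unquantized gradient descent reaches error $2^{-L}$ on these problems in $O(L)$ iterations. We allow every protocol that evaluates noise-free gradients at a model shared by all nodes, in dimension at least a fixed polynomial of $L$ and the iteration count $n$. With $S=\min\{n/L,L\}$, the optimal total communication is
$$(1+o(1))\,\frac{L^2}{4\log_2 S}\quad\text{bits per coordinate, as } S\to\infty,$$
and it is $\Omega(L^2)$ when $n=O(L)$. Hence no such protocol converges linearly, uniformly over the class, at a fixed bit rate. With $r$ bits per coordinate per iteration, the optimal worst-case error after $T$ iterations is $2^{-(1+o(1))\sqrt{2rT\log_2T}}$.

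## 1. Introduction

Large models are commonly trained on several nodes that keep identical replicas of the parameters. In each iteration the nodes evaluate gradients at the replica and exchange them. To make the exchange cheaper, methods such as QSGD (Alistarh et al., 2017) send only a few bits per coordinate.

The resulting errors point in all directions, including directions that gradient descent would never visit. Where the objective is nearly flat, later gradients remove them very slowly. This geometry is relevant in practice, since training gradients have been observed to concentrate in the top eigenspace of the Hessian (Gur-Ari et al., 2018).

Wu et al. (2018) proposed ECQ-SGD, which feeds the accumulated quantization error back into the quantizer. For quadratics, they showed that an old error's contribution to their bound eventually becomes negligible compared with its contribution under QSGD. Could a better compensation rule, or a better quantizer, make the total contribution decay as fast as the error of gradient descent itself?

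In this paper, we show that it cannot, and we find the best possible decay. To isolate quantization, we remove the gradient noise and place the minimizer in a well-conditioned eigenspace. Gradient descent then converges linearly however small the other eigenvalues are. For protocols that evaluate gradients at the shared model, in polynomially large dimension, we prove the following about worst-case error $2^{-L}$.

- Staying within a constant factor of the iteration count of gradient descent requires $\Omega(L)$ bits per coordinate in an average iteration. This is the same order as sending every model to the target precision.
- Extra iterations reduce the total cost to $(1+o(1))L^2/(4\log_2L)$ bits per coordinate, and no further.
- An explicit algorithm attains the optimal leading constant whenever the permitted slowdown tends to infinity.

Counting the possible minimizers gives a lower bound of only about $L$ bits per coordinate. Our analysis counts the whole trajectory instead. We show that a protocol which finds the minimizer $w^*$ must also have described $A^{-1}w^*,A^{-2}w^*,\dots$ to gradually decreasing precision, where $A$ is the Hessian.

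Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm, and Section 5 states the matching bounds. Section 6 compares them with ECQ-SGD. All proofs follow the references.

## 2. Related Works

**Error Compensation.** Error feedback was used for gradients by Seide et al. (2014) and analysed on quadratics by Wu et al. (2018). Karimireddy et al. (2019) showed that it keeps the iterates near the span of past gradients, which controls errors in an exact null space. Our obstruction comes from small nonzero eigenvalues. Compressed methods converge linearly under strong convexity or the Polyak–Łojasiewicz condition (Magnússon et al., 2020; Richtárik et al., 2021), and Berg Thomsen et al. (2025; 2026) give tight analyses of particular feedback methods. These rates deteriorate with the smallest curvature, so they give no uniform linear rate here.

**Lower Bounds.** Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) prove bit lower bounds that are linear in $L$. He et al. (2023) prove iteration lower bounds for linear-span methods with worst-case compressors, again linear in $L$ in the strongly convex case. Kim (2026) treats noisy gradients with memoryless encoders. Lin et al. (2022) retain the rate of gradient descent at a fixed bit rate, using an evaluation point that depends on the worker's private error. For our class, the known arguments leave the range between $\Omega(L)$ and the $O(L^2)$ bits used by rounding each gradient descent iterate. We know of no earlier superlinear lower bound.

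**Techniques.** Our algorithm uses the recurrence of Clenshaw (1955). Predictive coding of gradients appears in Adikari & Draper (2021), and varying the precision within a Krylov method in Simoncini & Szyld (2003). We use the log-determinant identity familiar from linear bandits (Abbasi-Yadkori et al., 2011) and the low numerical rank of Cauchy-type kernels (Beckermann & Townsend, 2017). Lemma 2 is a simple form of the reduction to block Krylov methods in Chewi et al. (2023). Lemma 3 is an elementary instance of the large deviations in Gamboa et al. (2019), and Lemma 4 is in the spirit of Carleman's resolvent inequality.

## 3. Preliminaries

We write $\log$ for $\log_2$, and $\|\cdot\|$ for the Euclidean or operator norm. Consider
$$f(w)=\tfrac12w^\top Aw+b^\top w,\qquad w^*=-A^{-1}b .$$
For $\kappa\ge2$, the class $\mathcal F_d(\kappa)$ consists of the problems on $\mathbb R^d$ such that $0\prec A\preceq I$, $\|w^*\|\le1$, and $w^*$ lies in the span of the eigenvectors with eigenvalue at least $1/\kappa$. Gradient descent from $0$ with unit step has error at most $(1-1/\kappa)^t$ on this class.

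An **$(n,B)$-protocol** runs for at most $n$ iterations with a shared random seed.

1. In iteration $t$, the shared model $w^{(t)}$ is determined by the seed and the messages broadcast so far.
2. Every node receives $\nabla f(w^{(t)})$ exactly. It may broadcast any measurable function of everything it has seen.
3. The concatenation of all messages is uniquely parsable and has at most $Bd$ bits. Together with the seed, it determines the output $\hat w$.

The protocol is **$L$-accurate** if $\|\hat w-w^*\|\le2^{-L}$ with probability at least $1/2$ on every problem in $\mathcal F_d(\kappa)$.

Memory, computation and the number of nodes are unrestricted. The model includes ECQ-SGD with finite-precision scaling factors, as well as momentum, vector quantization and nonlinear compensation. Additive gradient noise that is independent of the problem can be simulated from the seed, so our lower bound also holds with such noise.

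The first rule is essential. A node allowed to query private points could solve the problem alone and send the answer in $O(L)$ bits per coordinate.

Let $\mathcal T_j$ be the Chebyshev polynomials of the first kind. The $M$ Chebyshev nodes of $[0,1]$ are $a_i=\sin^2\frac{(2i-1)\pi}{4M}$, $1\le i\le M$. We use four standard facts.

- **(F1)** Under the uniform measure on these nodes, the polynomials $\mathcal T_j(1-2a)$, $j<M$, are orthogonal. Their squared norms are $1$ for $j=0$ and $1/2$ otherwise. Hence a vector polynomial of degree below $M$ has supremum on $[0,1]$ at most $\sqrt{2M}$ times its root mean square on the nodes.
- **(F2, Markov)** On an interval of length $\ell$, a polynomial $p$ of degree $n$ satisfies $\sup|p'|\le(2n^2/\ell)\sup|p|$.
- **(F3, Bernstein)** At complex points within distance $\tau$ of $[0,1]$, a vector polynomial of degree at most $M$ is bounded by $e^{2M\sqrt\tau}$ times its supremum on $[0,1]$.
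- **(F4, Davidson & Szarek, 2001)** For $m\ge n$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

## 4. Predictive Quantized Chebyshev Iteration

The algorithm follows a trajectory on which each model is nearly a linear combination of the earlier ones. Only the coefficients and a small residual then need to be sent.

Fix $L\ge2$ and an integer $n\ge\sqrt{2\kappa}\,L$. Put
$$\epsilon=2^{-L},\qquad \zeta=\frac{\epsilon}{2n^2},\qquad \delta=\frac{L^2}{n^2}\le\frac1{2\kappa},\qquad 
\rho(a)=\frac{\mathcal T_n\big(\frac{1+\delta-2a}{1-\delta}\big)}{\mathcal T_n\big(\frac{1+\delta}{1-\delta}\big)} .$$
Then $\rho(0)=1$ and $|\rho|\le1$ on $[0,1]$. On $[\delta,1]$ we have $|\rho|\le2e^{-2L}\le\epsilon/2$.

Define $\mathcal U_{-1}=0$, $\mathcal U_0=1$ and $\mathcal U_{j+1}(a)=2(1-2a)\mathcal U_j(a)-\mathcal U_{j-1}(a)$. These Chebyshev polynomials of the second kind satisfy $|\mathcal U_j|\le j+1$ on $[0,1]$. They are orthonormal for the probability measure $\mu(dx)=\frac8\pi\sqrt{x(1-x)}\,dx$. Expand
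$$p(a)=\frac{1-\rho(a)}a=\sum_{j=0}^{n-1}c_j\,\mathcal U_j(a).$$
Let $W_t=[w^{(1)},\dots,w^{(t)}]$, and define the prediction error of a vector $u$ by
$$\Delta_t(u)^2=\min_\lambda\ \|u-W_t\lambda\|^2+\zeta^2\|\lambda\|^2. \tag{1}$$

> **Algorithm 1.** Set $w^{(-1)}=w^{(0)}=0$. For $t=0,\dots,n-1$:
>
> 1. One node evaluates $g^{(t)}=\nabla f(w^{(t)})$ and forms
> $$u=2w^{(t)}-w^{(t-1)}-4\big(g^{(t)}-g^{(0)}\big)-c_{n-1-t}\,g^{(0)} .$$
> 2. It rounds the minimizer in (1) to multiples of $\zeta/(2n^3)$, obtaining $\hat\lambda$.
> 3. It rounds each coordinate of $u-W_t\hat\lambda$ to an adjacent multiple of $\zeta/\sqrt d$, obtaining $\tilde e$. It broadcasts $(\hat\lambda,\tilde e)$.
> 4. All nodes set $w^{(t+1)}=W_t\hat\lambda+\tilde e$.
>
> Output $w^{(n)}$.

The rounding in step 3 may be deterministic, or stochastic as in QSGD. In both cases $\|w^{(t+1)}-u\|\le\zeta$.

## 5. Theoretical Analysis

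We first bound the cost of Algorithm 1, and then prove a matching bound for all protocols. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 5.1. Communication Cost of the Algorithm

The trajectory is predictable because it stays close to subspaces of small dimension.

**Lemma 1.** *On every problem in $\mathcal F_d(\kappa)$, Algorithm 1 satisfies $\|w^{(n)}-w^*\|\le\epsilon$ and $\|w^{(t)}\|\le2n^2$. For all $t$ and $j\ge0$,*
$$\operatorname{dist}\big(w^{(t)},\operatorname{span}\{w^*,A^{-1}w^*,\dots,A^{-j}w^*\}\big)\le n^2\big(\epsilon+(\kappa\delta)^j\big).$$

The $j$-th direction therefore costs about $L-j\log\frac1{\kappa\delta}$ bits per coordinate. Summing over $j$ gives the following bound.

**Theorem 1.** *Let $\kappa\ge2$, $L\ge2$, $n\ge\sqrt{2\kappa}L$ and $d\ge n^2$. Algorithm 1 always has error at most $2^{-L}$ on $\mathcal F_d(\kappa)$, and it can be encoded as an $(n,B)$-protocol with*
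$$B\le\frac{L^2}{4\log\frac{n}{\sqrt\kappa L}}+O(n\log n).$$

### 5.2. Lower Bound for Arbitrary Protocols

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, $L\ge1$ and $d\ge C(n+B+L)^4$. If an $L$-accurate $(n,B)$-protocol exists, then for every integer $1\le k\le L$,*
$$B\ \ge\ kL-k^2\log\frac{C\,(L+\min\{n,B\})}{k}.$$

To prepare the proof, treat the output as one more evaluation point and increase $n$ by one, so that $n\ge2$. This affects only $C$.

**The hard instance.** For a large absolute constant $C_1\ge100$, put
$$M=\lceil C_1(L+\min\{n,B\})\rceil,\qquad m=\lfloor (d-k)/M\rfloor .$$
By choosing $C$ after $C_1$, we can make $m/(n+B+L)^3$ exceed any required constant. Let $\Lambda$ be diagonal with the following blocks:

- $M$ *bulk* blocks $a_iI_m$, where the $a_i$ are the Chebyshev nodes of $[0,1]$;
- a *signal* block $\Lambda_s$ of size $k$, whose inverse has the $k$ Chebyshev nodes of $[1,2]$ on its diagonal;
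- an identity block on the fewer than $M$ remaining coordinates.

Let $\theta$ equal $1/\sqrt k$ on each signal coordinate and zero elsewhere. For a uniformly random orthogonal matrix $R$, set $A=R\Lambda R^\top$ and $w^*=R\theta$. This problem belongs to $\mathcal F_d(2)\subseteq\mathcal F_d(\kappa)$.

Fix a seed for which the protocol succeeds with probability at least $1/2$ over $R$. Apply Gram–Schmidt to the evaluation points. Whenever a point lies in the earlier span, add a new unit vector by a fixed rule. This gives $V=[v_1,\dots,v_n]$ with orthonormal columns.

Each $v_t$ is a function of $b,Av_1,\dots,Av_{t-1}$. The matrix $V$ is also a function of the messages, so it takes at most $2^{Bd+1}$ values. Put $X=R^\top V$. Subscripts $i$ and $s$ will select the rows of the $i$-th bulk block and of the signal block.

The first lemma expresses the fact that the protocol learns about $A$ only through its queries.

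**Lemma 2.** *On an extension of the probability space, there is a $d\times n$ matrix $Z$ with independent $\mathcal N(0,\frac1{Mm})$ entries such that*
$$X=\Lambda XN+\Lambda\theta\phi^\top+ZF_0 \tag{2}$$
*for some strictly upper triangular $N$, some vector $\phi$ and some $n\times n$ matrix $F_0$. These may depend on $Z$ and $R$.*

The second expresses the communication limit.

**Lemma 3.** *With probability at least $0.9$,*
$$\frac1M\sum_{i=1}^M\log\det(MX_i^\top X_i)\ge-2(B+1). \tag{3}$$

By (2), $X_i=Z_iF(a_i)$, where $F(z)=F_0(I-zN)^{-1}$ is a matrix polynomial of degree below $n$. The third lemma shows that $F$ grows no faster than a polynomial of degree $O(B+1)$, even when $n$ is much larger. This is why many short messages do not help.

**Lemma 4.** *Let $M\ge100$ and $F(z)=F_0(I-zN)^{-1}$, where $F_0$ and $N$ are real $n\times n$ matrices and $N$ is nilpotent. Suppose that*
$$\frac1M\sum_i\|F(a_i)\|_F^2\le n+2,\qquad \ln\big((\det F_0)^2\big)\ge-2B-3 .$$
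*Then $\|F(z)\|\le2^{C_2(B+1)}$ for all complex $|z|\le4$, where $C_2$ is an absolute constant.*

The lemmas combine as follows. If $Xy$ approximates $\theta$, then by (2) the vector $XN^jy$ approximates a monic polynomial of degree $j$ in $\Lambda^{-1}$ applied to $\theta$. The span of the queries thus contains $k$ directions very close to the signal space, and (3) charges for each of them.

### 5.3. The Optimal Trade-off

Let $B^*$ be the least $B$ for which an $L$-accurate $(n,B)$-protocol exists.

**Corollary 1.** *Fix $\kappa\ge2$ and put $S=\min\{n/L,L\}$. In (a) and (b), assume $d\ge C'(n+L^2)^4$ for a large absolute constant $C'$.*

*(a) If $n\le S_0L$ for a fixed $S_0$, then $B^*=\Omega_{S_0}(L^2)$ as $L\to\infty$.*

*(b) As $S\to\infty$, $B^*=(1+o(1))\,L^2/(4\log S)$.*

*(c) Fix $r>0$ and let $d\ge T^5$. Among protocols with $T$ iterations and at most $rd$ broadcast bits in each, the best error that can be guaranteed with probability $1/2$ on $\mathcal F_d(\kappa)$ is $2^{-(1+o(1))\sqrt{2rT\log T}}$ as $T\to\infty$.*

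The exponent in (c) also holds for the root-mean-square error. The upper bound holds surely, and the lower bound transfers by Markov's inequality.

## 6. Comparison with ECQ-SGD

In ECQ-SGD, each node sends $\tilde g=Q(g+\alpha h)$ and updates its accumulated error by $h\leftarrow\beta h+g-\tilde g$. The model moves by $-\eta$ times the average message. Here $Q(v)$ rounds the coordinates of $v$ independently and without bias to adjacent multiples of $\|v\|/s$. We start from $w=h=0$. Setting $\alpha=0$ gives QSGD.

**Proposition 1.** *Fix $d\ge3$, an integer $s\ge1$, the number of nodes, and $\eta,\alpha\in(0,1]$. Let $\beta\in(0,1]$ be fixed, or let $\beta=1-\eta\lambda_{\min}(A)$ as in Lemma 4 of Wu et al. (2018). There is $c>0$ such that, for all large $T$, noise-free ECQ-SGD satisfies*
$$\sup_{f\in\mathcal F_d(2)}\mathbb E\|w^{(T)}-w^*\|^2\ge c/T^2 .$$
*For QSGD, the supremum is bounded below by a positive constant.*

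The table collects the worst-case errors for fixed $\kappa$, under the assumptions of Proposition 1 and Corollary 1(c).

| Method | Root-mean-square error after $T$ iterations |
|---|---|
| QSGD | $\Omega(1)$ |
| ECQ-SGD | $\Omega(1/T)$ |
| Best shared-model protocol at rate $r$ | $2^{-(1+o(1))\sqrt{2rT\log T}}$ |
| Unquantized gradient descent | $(1-1/\kappa)^T$ |

The hard problems depend on $T$. The table is therefore consistent with linear convergence on a fixed problem at a rate governed by its smallest eigenvalue.

## 7. Conclusion

We have determined the leading term of the bit complexity of shared-model optimization on high-dimensional quadratics with a well-conditioned minimizer and flat directions. The polynomial worst-case error of ECQ-SGD can be reduced to $2^{-\Theta(\sqrt{T\log T})}$ at a fixed bit rate, and no quantizer or compensation rule in this model does better. The matching algorithm needs exact gradients, a target accuracy known in advance, and storage for all past models. We leave open whether the lower bound extends to nodes that hold different objectives and may query private points.

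## A. Proof for Lemma 1

Without rounding, the recursion is
$$\bar w^{(t+1)}=2(I-2A)\bar w^{(t)}-\bar w^{(t-1)}+c_{n-1-t}Aw^* .$$
Its solution is
$$\bar w^{(t)}=Ap_t(A)w^*,\qquad p_t=\sum_{j=n-t}^{n-1}c_j\,\mathcal U_{j-n+t}.$$
A rounding error is multiplied by $\mathcal U_j(A)$ after $j$ further steps. Hence
$$\|w^{(t)}-\bar w^{(t)}\|\le n^2\zeta=\epsilon/2. \tag{4}$$
Since $\bar w^{(n)}=w^*-\rho(A)w^*$, all the claims for $t=n$ follow.

Now let $1\le t<n$. The generating function $\sum_j\mathcal U_j(a)z^j=(1-2(1-2a)z+z^2)^{-1}$ gives
$$\frac{\mathcal U_j(a)-\mathcal U_j(x)}{a-x}=-4\sum_{i=1}^j\mathcal U_{j-i}(a)\,\mathcal U_{i-1}(x).$$
Multiplying by $c_j$, summing, and using orthonormality, we get
$$p_t(a)=-\frac14\int\frac{p(a)-p(x)}{a-x}\,\mathcal U_{n-t-1}(x)\,\mu(dx).$$
Because $ap(a)=1-\rho(a)$, this is equivalent to
$$ap_t(a)=\frac14\int\Big[p(x)+\frac{\rho(a)-\rho(x)}{a-x}\Big]\mathcal U_{n-t-1}(x)\,\mu(dx). \tag{5}$$
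By (F2), both terms in the bracket are at most $2n^2$ in absolute value. Also $\int|\mathcal U_j|\,d\mu\le1$. Thus $\|\bar w^{(t)}\|\le n^2$, and $\|w^{(t)}\|\le2n^2$ by (4).

For the distance bound, take $a\in[1/\kappa,1]$. The term $p(x)$ contributes a constant in $a$. For $x\ge\delta$, (F2) on $[\delta,1]$ bounds the difference quotient by $2n^2\epsilon$. For $x<\delta$ we have $a-x\ge1/(2\kappa)$, so
$$\frac{|\rho(a)|}{a-x}\le\kappa\epsilon,\qquad
\Big|\frac{\rho(x)}{a-x}-\sum_{i<j}\frac{\rho(x)x^i}{a^{i+1}}\Big|\le2\kappa(\kappa\delta)^j .$$
Since $\kappa\le n^2$, (5) shows that $ap_t(a)$ is uniformly within $\frac{n^2}2(\epsilon+(\kappa\delta)^j)$ of a polynomial of degree at most $j$ in $1/a$. Apply this to the eigencomponents of $w^*$ and add (4). ∎

## B. Proof for Theorem 1

Accuracy follows from Lemma 1, so it remains to count bits.

The minimizer in (1) satisfies $\|\lambda\|\le\|u\|/\zeta=O(n^2/\zeta)$. Each entry of $\hat\lambda$ therefore takes $O(L+\log n)$ bits. Over the whole run this is $O(n^3)=O(nd)$ bits.

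By Lemma 1, rounding $\lambda$ changes $W_t\lambda$ by at most $\zeta$. Thus $\sqrt d\,\tilde e/\zeta$ is an integer vector of norm at most $\nu\sqrt d$, where $\nu=\lceil\Delta_t(u)/\zeta+2\rceil$. Its $\ell_1$-norm is at most $\nu d$, so the number of possibilities is at most
$$2^d\binom{\nu d+d}{d}\le\big(2e(\nu+1)\big)^d .$$
We send $\nu$ in $O(L+\log n)$ bits, followed by the index of the vector.

The function $\Delta_t$ is a norm bounded by $\|\cdot\|$, so $\Delta_t(u)\le\Delta_t(w^{(t+1)})+\zeta$. The Schur complement formula gives
$$\frac{\det(I+W_{t+1}^\top W_{t+1}/\zeta^2)}{\det(I+W_t^\top W_t/\zeta^2)}=1+\frac{\Delta_t(w^{(t+1)})^2}{\zeta^2}.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W_n$. Summing over $t$, the cost per coordinate is at most
$$\tfrac12\log\det(I+W_n^\top W_n/\zeta^2)+O(n)\le\sum_{i=1}^n\log(1+\sigma_i/\zeta)+O(n).$$

Lemma 1 gives $\sigma_1\le2n^{5/2}$ and $\sigma_{j+2}\le n^{5/2}(\epsilon+(\kappa\delta)^j)$. With $\chi=\log\frac1{\kappa\delta}\ge1$, the cost is therefore at most
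$$O(n\log n)+L+\sum_{j\ge0}(L-j\chi)_+\le\frac{L^2}{2\chi}+O(n\log n).$$
Substituting $\chi=2\log\frac n{\sqrt\kappa L}$ gives the claim. ∎

## C. Proof for Lemma 2

Let $x_t=R^\top v_t$ and
$$\mathcal W_t=\operatorname{span}\{\Lambda\theta,\ x_j,\ \Lambda x_j:j\le t\}.$$
This space has dimension below $d$. We construct the columns $z_t$ of $Z$ in order. Let $\mathcal G_t$ be generated by $x_j,z_j$ for $j\le t$ and by the restriction of $R$ to $\mathcal W_t$.

We maintain the following invariant: given $\mathcal G_t$, the matrix $R$ is uniform among the orthogonal extensions of that restriction. It holds for $t=0$.

The vectors $b=-R\Lambda\theta$ and $Av_j=R\Lambda x_j$, $j<t$, are $\mathcal G_{t-1}$-measurable. Hence so is $v_t$. Given $\mathcal G_{t-1}$, the component of $x_t$ in $\mathcal W_{t-1}$ is fixed. Its component in $\mathcal W_{t-1}^\perp$ has fixed length and uniform direction. If the length is zero, draw a uniform direction independently.

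Give this direction an independent chi-distributed length with $\dim\mathcal W_{t-1}^\perp$ degrees of freedom. Add an independent standard Gaussian vector in $\mathcal W_{t-1}$, and divide by $\sqrt{Mm}$. The result $z_t$ has the required Gaussian law and is independent of $\mathcal G_{t-1}$. Moreover,
$$x_t\in\mathcal W_{t-1}+\mathbb Rz_t .$$
Revealing $x_t$ and then $R\Lambda x_t$ fixes $R$ on $\mathcal W_t$ and leaves it uniform on the complement. The auxiliary randomness is independent of $R$, so the invariant is preserved.

In matrix form, the inclusions read
$$X=XN_0+\Lambda XN_1+\Lambda\theta\phi_0^\top+ZD,$$
with $N_0,N_1$ strictly upper triangular and $D$ diagonal. Move $XN_0$ to the left and multiply on the right by $(I-N_0)^{-1}$. ∎

## D. Proof for Lemma 3

First fix a deterministic $V$. Then $X$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $d\times n$ matrix. Let $\Gamma_0$ consist of its at most $2M$ rows outside the bulk. Put
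$$\Sigma_i=\Gamma_i^\top\Gamma_i/m,\qquad \mathcal I(\Sigma)=\operatorname{tr}\Sigma-n-\ln\det\Sigma .$$
Since $\ln\det\Sigma\le\operatorname{tr}\Sigma-n$ for positive definite $\Sigma$,
$$Y:=-\sum_i\ln\det(MX_i^\top X_i)
=M\ln\det\frac{\Gamma^\top\Gamma}{Mm}-\sum_i\ln\det\Sigma_i
\le\sum_i\mathcal I(\Sigma_i)+\frac{\|\Gamma_0\|_F^2}m .$$

The Wishart density of $\Sigma_i$ is $\omega_m(\det\Sigma)^{-(n+1)/2}e^{-m\mathcal I(\Sigma)/2}$, where
$$\omega_m=\frac{(m/2e)^{mn/2}}{\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma\big(\frac{m-j}2\big)}$$
and $\Gamma(\cdot)$ denotes the gamma function. Stirling's formula gives $|\ln\omega_m|=O(n^2\ln m)$ for all $m\ge n\ge2$. Consequently,
$$\mathbb E\,e^{\frac{m-n}2\mathcal I(\Sigma_i)}=\frac{\omega_m}{\omega_n}\le m^{O(n^2)} .$$
We also have $\mathbb E\,e^{\frac{m-n}{2m}\|\Gamma_0\|_F^2}\le(m/n)^{Mn}$. By independence and Markov's inequality,
$$\Pr\big[Y>2M(B+1)\ln2\big]\le2^{-M(m-n)(B+1)}\,m^{O(Mn^2)} .$$

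Now take a union bound over the $2^{Bd+1}$ possible values of $V$. Since $d\le M(m+2)$, the logarithm of the failure probability is at most
$$1+M\big(B(n+2)+n-m+O(n^2\log m)\big).$$
This is below $-4$ by the choice of $m$. ∎

## E. Proof for Lemma 4

The inverse $\Phi(z)=F(z)^{-1}=\Phi_0+z\Phi_1$ is affine in $z$ and has constant determinant. For real $a$, put $J(a)=\Phi(a)^\top\Phi(a)$ and $\ell=\ln\det J(a)\le2B+3$.

**Three nodes where $J$ is close to the identity.** Let $\psi(x)=1/x-1+\ln x\ge0$. The first hypothesis gives
$$0\le\frac1M\sum_i\operatorname{tr}\psi(J(a_i))\le2+\ell .$$
In particular, $|\ell|=O(B+1)$. Each of the intervals $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$ contains at least $M/10$ nodes. We can therefore choose a node $a'_l$ in each interval such that $J_l=J(a'_l)$ satisfies $\operatorname{tr}\psi(J_l)=O(B+1)$.

Using functions of symmetric matrices, write
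$$J_l=I+E_l+H_l,\qquad E_l=\min(J_l,2)-I,\qquad H_l=(J_l-2I)_+ .$$
Then $\|E_l\|\le1$. The three functions
$$\mathbf 1_{x>2},\qquad \ln\big(1+(x-2)_+\big),\qquad |\min(x,2)-1-\ln x|$$
are all $O(\psi(x))$ on $(0,\infty)$, as is seen by comparing them near $0$, $1$ and $\infty$. It follows that
$$\operatorname{rank}H_l,\quad\ln\det(I+H_l),\quad|\operatorname{tr}E_l|\quad\text{are all }O(B+1). \tag{6}$$

**Extension to complex points.** Fix $|z|\le4$. Since the three nodes are separated, there are real numbers $t_l=O(1)$ with
$$\sum_lt_l\,\big(1,\,a'_l,\,(a'_l)^2\big)=\big(1,\,\operatorname{Re}z,\,|z|^2\big).$$
The matrix $Y_z=\frac12(I+\Phi(z)^*\Phi(z))$ is positive definite. Its entrywise real part is
$$Y=\tfrac12\Big(I+\sum_lt_lJ_l\Big)=I+\tfrac12\sum_lt_l(E_l+H_l).$$
Concavity of $\ln\det$, applied to $Y_z$ and its complex conjugate, gives $\det Y_z\le\det Y$. With $K=I+\sum_lH_l$, concavity also gives
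$$\ln\det Y\le\ln\det K+\operatorname{tr}\big(K^{-1}(Y-K)\big).$$
The terms on the right are controlled by
$$\ln\det K\le\sum_l\ln\det(I+H_l),\qquad 0\le\operatorname{tr}(K^{-1}H_l)\le\operatorname{rank}H_l,$$
$$|\operatorname{tr}(K^{-1}E_l)|\le|\operatorname{tr}E_l|+\operatorname{rank}(K-I).$$
By (6), $\ln\det Y_z\le O(B+1)$.

Let $\sigma_j$ be the singular values of $\Phi(z)$. Their product is $e^{\ell/2}$, so
$$\prod_j\frac{\sigma_j+\sigma_j^{-1}}2=e^{-\ell/2}\det Y_z\le e^{O(B+1)} .$$
Every factor is at least $1$. Hence $\|F(z)\|=\max_j\sigma_j^{-1}\le2e^{O(B+1)}$. ∎

## F. Proof for Theorem 2

Put $\epsilon=2^{-L}$. Apply (F4) with $t=\sqrt M$ to each bulk block, and note that $\mathbb E\|Z_s\|_F^2\le n/m$. By the choice of $m$, with probability at least $0.9$,
$$e^{-1/n}I\preceq MZ_i^\top Z_i\preceq e^{1/n}I\quad\text{for all }i,\qquad\|Z_s\|\le1. \tag{7}$$
There is therefore an outcome on which (3) and (7) hold and the protocol succeeds. Fix it, and write $\hat w=Vy$. Then $\|Xy-\theta\|\le\epsilon$ and $\|y\|\le2$.

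Recall that $X_i=Z_iF(a_i)$, $\det F(a)=\det F_0$ and $\sum_i\|X_i\|_F^2\le n$. Thus (3) and (7) give
$$\frac1M\sum_i\|F(a_i)\|_F^2\le ne^{1/n}\le n+2,\qquad \ln\big((\det F_0)^2\big)\ge-2(B+1)\ln2-1 .$$
Lemma 4 therefore applies.

**Step 1: the polynomial $q(z)=F(z)y$ is small near $[0,1]$.** Since $\theta$ vanishes on the bulk, (7) gives
$$\frac1M\sum_i\|q(a_i)\|^2\le4\epsilon^2 .$$
Let $\tilde q$ be the Taylor polynomial of $q$ at $0$ of degree $M-1$. If $n\le B$, then $M\ge n$ and $\tilde q=q$. Otherwise $M\ge C_1(L+B)$, and Lemma 4 with Cauchy's estimate yields
$$\|q(z)-\tilde q(z)\|\le2^{C_2(B+1)+2-M}\le\epsilon\qquad(|z|\le2),$$
provided $C_1$ is large enough. In both cases, (F1) bounds $\tilde q$ by $3\sqrt{2M}\,\epsilon$ on $[0,1]$.

Set
$$\tau=(k/M)^2\le\tfrac14,\qquad\epsilon_1=6\sqrt M\,e^{2k}\epsilon .$$
By (F3), $\|q(z)\|\le\epsilon_1$ within distance $\tau$ of $[0,1]$.

Now define
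$$q_j(a)=F(a)N^jy=\sum_{i\ge j}a^{i-j}F_0N^iy .$$
This is the Taylor remainder of $q$ after $j$ terms, divided by $a^j$. The integral form of the remainder and Cauchy's estimate give
$$\sup_{[0,1]}\|q_j\|\le\sup_{[0,1]}\frac{\|q^{(j)}\|}{j!}\le\epsilon_1\tau^{-j}. \tag{8}$$

**Step 2: the query span contains $k$ directions close to the signal space.** Let $X_{\rm b}$ consist of all the bulk rows of $X$. Since $X_iN^jy=Z_iq_j(a_i)$, (7) and (8) give
$$\|X_{\rm b}N^jy\|\le2\epsilon_1\tau^{-j}. \tag{9}$$
Put $\xi_j=X_sN^jy$. Multiplying the signal rows of (2) by $N^jy$ gives
$$\xi_{j+1}=\Lambda_s^{-1}\xi_j-(\phi^\top N^jy)\,\theta_s-\Lambda_s^{-1}Z_sq_j(0).$$
Define $\bar\xi_j$ by the same recursion without the last term, starting from $\bar\xi_0=\theta_s$. We have $\|\xi_0-\bar\xi_0\|\le\epsilon$ and
$$\|\xi_{j+1}-\bar\xi_{j+1}\|\le2\|\xi_j-\bar\xi_j\|+2\epsilon_1\tau^{-j}.$$
As $\tau\le1/4$, induction gives
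$$\|\xi_j-\bar\xi_j\|\le\epsilon_1\tau^{-j}. \tag{10}$$

Each $\bar\xi_j$ is a monic polynomial of degree $j$ in $\Lambda_s^{-1}$ applied to $\theta_s$. By column operations, the determinant of $[\bar\xi_0,\dots,\bar\xi_{k-1}]$ is the same for every choice of these monic polynomials. Choose $2\cdot4^{-j}\mathcal T_j(2x-3)$ for $j\ge1$. By (F1), the columns are then orthogonal, with norms at least $4^{-j}$. Hence
$$|\det[\bar\xi_0,\dots,\bar\xi_{k-1}]|\ge4^{-k(k-1)/2}. \tag{11}$$

**Step 3: comparing determinants.** Let $K$ and $\Psi$ be the matrices with columns
$$\frac{\tau^jN^jy}{2\sqrt k\,\epsilon_1}\qquad\text{and}\qquad\frac{\tau^j\bar\xi_j}{2\sqrt k\,\epsilon_1}\qquad(0\le j<k),$$
respectively. By (9) and (10), $\|X_{\rm b}K\|\le1$ and $\|\Psi-X_sK\|\le1$.

Put $G=X_{\rm b}^\top X_{\rm b}\preceq I$. This is the average of the matrices $MX_i^\top X_i$, so concavity and (3) give $\log\det G\ge-2(B+1)$. Since $\|G^{1/2}K\|\le1$ and $\|X_s\|\le1$, the ordered singular values satisfy
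$$\sigma_j(\Psi)\le1+\sigma_j(K)\le2\sigma_j(G^{-1/2})\qquad(j\le\min\{k,n\}).$$
Any remaining singular values of $\Psi$ are at most $1$. All singular values of $G^{-1/2}$ are at least $1$, and therefore
$$\log|\det\Psi|\le k+B+1 .$$

On the other hand, (11) gives
$$\begin{aligned}\log|\det\Psi|&\ge k\Big(L-\log\big(12\sqrt{kM}\,e^{2k}\big)\Big)-k(k-1)\log\frac{2M}k\\&\ge kL-k^2\log\frac Mk-O(k^2).\end{aligned}$$
Combining the two bounds and substituting the value of $M$ proves the theorem. ∎

## G. Proof for Corollary 1

For the lower bounds in (a) and (b), we may assume $B\le L^2$. Theorem 2 then applies, and $L+\min\{n,B\}\le(1+S)L$. Writing $x=L/k$, we obtain
$$B\ge L^2\Big(\frac1x-\frac{\log(C(1+S)x)}{x^2}\Big). \tag{12}$$

**(a)** Choose a constant $x_0\ge1$ such that $\log(C(1+S_0)x)\le x/2$ for all $x\ge x_0$. Take $k=\lfloor L/x_0\rfloor$. For large $L$ we have $x_0\le x\le2x_0$, so $B\ge L^2/(4x_0)$.

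**(b)** Take $k=\lfloor L/(2\log S)\rfloor$. Since $S\le L$, we have $x=(2+o(1))\log S$, and (12) gives the lower bound.

For the upper bound, run Algorithm 1 with $n'=\lfloor SL/\log^3S\rfloor\le n$ iterations. For large $S$ we have $S/\log S\le L/\log L$, so $n'\log n'=O(L^2/\log^2S)$. Also $\log\frac{n'}{\sqrt\kappa L}=(1+o(1))\log S$. Theorem 1 gives the claim.

**(c)** Fix $c>0$, and take $n=T$ and $L=c\sqrt{2rT\log T}$. Then $\log S=(\frac12+o(1))\log T$, and the dimension condition of (b) holds for large $T$. Hence $B^*=(c^2+o(1))rT$.

If $c>1$, this exceeds the budget. If $c<1$, use the protocol from (b), which sends $n'=o(T)$ messages. Split each message into packets of at most $\lfloor rd\rfloor$ bits, and keep the model fixed until the message is complete. This takes at most $(c^2+o(1))T+n'\le T$ iterations. ∎

## H. Proof for Proposition 1

Let $\varepsilon^{(t)}$ be the quantization error $Q(g+\alpha h)-(g+\alpha h)$ in iteration $t$, averaged over the nodes. Unrolling the recursion as in Wu et al. (2018) gives
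$$w^{(T)}-w^*=-(I-\eta A)^Tw^*-\eta\sum_{t<T}\Theta_{T-1-t}(I-\eta A)\,\varepsilon^{(t)},$$
where
$$\Theta_j(x)=x^j-\alpha\sum_{i=1}^j(\beta-\alpha)^{i-1}x^{j-i}
=\frac{(x-\beta)x^j+\alpha(\beta-\alpha)^j}{x-\beta+\alpha}.$$

Put $e_\pm=(1,\pm1,0,\dots,0)/\sqrt2$ and $w^*=e_+$. Let $A$ have eigenvalue $1$ on $e_+$, eigenvalue $2/(\eta T)$ on $e_-$, and eigenvalue $1/(\eta T)$ elsewhere. For large $T$, this problem lies in $\mathcal F_d(2)$.

The first gradient is $-e_+$. Since $s/\sqrt2$ is not an integer, both of its nonzero coordinates are rounded with positive variance. Thus $v=\mathbb E\langle\varepsilon^{(0)},e_-\rangle^2$ is positive and independent of $T$. The errors are square-integrable martingale differences, so
$$\mathbb E\|w^{(T)}-w^*\|^2\ge\eta^2v\,\Theta_{T-1}(x)^2,\qquad x=1-2/T .$$

For either choice of $\beta$ and all large $T$, we have $|x-\beta|\ge1/T$ and $0<x-\beta+\alpha\le2$. Moreover, $|\beta-\alpha|$ stays bounded away from $1$, and $x^{T-1}\to e^{-2}$. Hence $|\Theta_{T-1}(x)|=\Omega(1/T)$. For $\alpha=0$, we have $\Theta_{T-1}(x)=x^{T-1}\to e^{-2}$. ∎
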